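# Scaled Predictor Envelopes in Any Dimension: Finite-Sample Risk and the Cost of Unknown Scales in Normal Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scaled predictor envelope (SPE) model of Cook and Su treats the units of $q$ groups of predictors as unknown. For a fixed number $p$ of predictors, their efficiency theorem splits the asymptotic prediction risk into a known-scale part $d_2/n$ and a cost of scaling. We prove a finite-sample counterpart in which $p$ is arbitrary. We assume normality, bounded response and envelope dimensions, a bounded signal, well-conditioned errors, and material eigenvalues comparable with the largest eigenvalue. The loss is truncated at one. When a Krylov Gram matrix is also bounded below, a new scale-equivariant estimator has risk at most $(1+\delta)d_2/n+C\{q/n+(d_2/n)^2\}$, with $C$ free of $n$, $p$, $q$ and the scales. Neither the leading constant one nor the order $q/n$ can be improved uniformly. Over models with a given bound on the effective rank, we determine the minimax rate for all $n$, $p$ and $q$, including $q=p>n$. For fixed $p$, we find the rank of the asymptotic gain over least squares at almost every parameter value.

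**Keywords:** Envelope model, Krylov subspace, Minimax rate, Partial least squares, Scale equivariance.

## 1. Introduction

We study prediction in the regression

$$Y=\mu_Y+\beta^T(X-\mu_X)+\varepsilon, \tag{1}$$

where $Y\in\mathbb R^r$, $X\in\mathbb R^p$ is normal with covariance $\Sigma_X>0$, and $\varepsilon\sim N(0,\Psi)$, $\Psi>0$, is independent of $X$. The predictors form $q$ known groups. Members of a group share a unit of measurement, but the relative scaling of the groups is unknown. The case $q=p$ gives every predictor its own scale.

### 1.1. Scaled envelopes

Envelopes were introduced by Cook et al. (2010), and Cook et al. (2013) identified the predictor envelope as the population target of partial least squares (PLS). Both methods depend on the units of the variables. Building on their work on responses (Cook and Su, 2013), Cook and Su (2016), hereafter CS, made the predictor scales parameters of the model.

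The main result of CS, their Proposition 2.1, gives the asymptotic covariance of the maximum likelihood estimator as $V_1+V_2$. Here $V_2$ is the covariance with known scales and $V_1$ is the cost of estimating them. The sum is no larger than the covariance of ordinary least squares (OLS). The theorem holds $p$ fixed, and the estimator needs $n>p$. CS close by asking for a scale-invariant method for $n<p$.

### 1.2. Partial least squares in high dimensions

PLS can be inconsistent when $p$ is proportional to $n$ (Chun and Keleş, 2010), although it predicts well in abundant regressions (Cook and Forzani, 2019). Zhu and Su (2020) treated sparse envelopes. Finite-sample bounds for PLS were obtained by Finocchio and Krivobokova (2023) and Castelli et al. (2024), and Lu et al. (2026) studied Krylov coefficients chosen to target the prediction risk. These analyses take the units as given. Choosing units is related to multiple kernel learning (Bach, 2008; Arlot and Bach, 2009), but we know of no result there that recovers the envelope variance.

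We extend the theorem of CS in three ways.

1. Under conditions (C1) and (C2) below, Theorem 2.3 bounds the truncated risk of a new estimator for every $n$ and $p$. The contribution of $V_2$ appears with constant $1+\delta$, and the scales cost $O(q/n)$, with no logarithmic factor.
2. Under (C1) and a bound on the effective rank, Theorem 2.5 gives the minimax rate for every grouping. For this class it answers the question about $n<p$, even when all $p$ scales are unknown.
3. For fixed $p$, Proposition 2.2 replaces weak dominance over OLS by the exact rank of the gain at almost every parameter value.

All proofs are in the Supplement.

## 2. Prediction with Unknown Scales

### 2.1. Formulation

The normal SPE model is (1) with

$$\beta=\Lambda^{-1}\Gamma\eta,\qquad \Sigma_X=\Lambda\Sigma_o\Lambda,\qquad \Sigma_o=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T. \tag{2}$$

The matrix $(\Gamma,\Gamma_0)$ is orthogonal, $\Gamma$ has $u\ge1$ columns, $\eta\in\mathbb R^{u\times r}$, and $\Omega,\Omega_0>0$. The positive diagonal matrix $\Lambda$ is constant on each group. A common factor in $\Lambda$ is arbitrary. In the finite-sample results we fix it by $\|\Sigma_o\|=1$, where $\|\cdot\|$ is the spectral norm.

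We assume $n$ independent observations with zero means. If the means are unknown, Helmert contrasts produce such a sample from $n+1$ observations. The loss and the truncated risk are

$$L(b)=\|\Sigma_X^{1/2}(b-\beta)\|_F^2,\qquad \mathcal R(\hat b)=E\min\{L(\hat b),1\}.$$

Thus $L(b)$ is the excess squared prediction error at a new observation. Put

$$\tau=\operatorname{tr}(\Sigma_o^2),\qquad G=\sum_{j=1}^u\Omega^j\eta\eta^T\Omega^j .$$

The matrix $G$ is positive definite exactly when $\operatorname{span}(\Gamma)$ is the envelope, that is, the smallest reducing subspace of $\Sigma_o$ containing $\operatorname{span}(\Lambda\beta)$. For a constant $\kappa\ge2$ we use two conditions.

**(C1)** $r,u\le\kappa$, $\ \Omega\ge\kappa^{-1}I_u$, $\ \kappa^{-1}I_r\le\Psi\le I_r$, and $\operatorname{tr}(\beta^T\Sigma_X\beta)\le\kappa$.

**(C2)** $G\ge\kappa^{-1}I_u$.

After a common rescaling of the responses, every fixed model with envelope dimension $u\ge1$ satisfies both conditions for some $\kappa$. We do not assume sparsity, bounds on $\Lambda$, identifiability of $\Lambda$, or a gap between the spectra of $\Omega$ and $\Omega_0$.

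### 2.2. Estimation

Choose an integer $k$ and a fraction $\alpha\in(0,1)$. Split the sample into parts of sizes $n_1=n-n_2$ and $n_2=\lceil\alpha n\rceil$. For $t\in(0,\infty)^q$, let $D_t$ be diagonal with value $t_g$ on group $g$. Define

$$\hat K_j(t)=\operatorname{ave}\ (D_tX_{i_1}X_{i_1}^T)\cdots(D_tX_{i_{j-1}}X_{i_{j-1}}^T)(D_tX_{i_j}Y_{i_j}^T),$$

where the average is over ordered $j$-tuples of distinct indices in the first part. This is unbiased for $(D_t\Sigma_X)^j\beta$, the $j$th Krylov block of PLS in the units specified by $t$. Kong and Valiant (2018) used such products over distinct observations, together with polynomial approximation, to estimate explained variance.

Our candidate set is

$$\mathcal M=\Big\{\sum_{j=1}^k\hat K_j(t)B_j:\ t\in(0,\infty)^q,\ B_j\in\mathbb R^{r\times r}\Big\}.$$

The estimator $\hat\beta$ is an element of $\mathcal M$ whose mean squared residual on the second part is within $1/n$ of the infimum. If $n_1<k$, set $\hat\beta=0$.

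Multiplying the predictors by a groupwise constant positive diagonal matrix $D$ maps $\mathcal M$ onto $D^{-1}\mathcal M$. To make the selection measurable and exactly equivariant, divide each group by its root mean squared length in the first part. Then take the first acceptable point in a fixed enumeration of the rational parameters, and transform back.

### 2.3. Asymptotic variance

Let $J$ be the Fisher information for $(\operatorname{vec}\beta,\operatorname{vech}\Sigma_X)$, and let $H$ be the derivative of this vector with respect to the parameters in (2). The covariance in Proposition 2.1 of CS is

$$V=H(H^TJH)^\dagger H^T.$$

The same expression with $\Lambda$ held fixed is $V_2$, and $V_1=V-V_2$. Write $T,T_1,T_2$ for the blocks that belong to $\beta$, and set

$$d_i=\operatorname{tr}\{(I_r\otimes\Sigma_X)T_i\},\qquad d=d_1+d_2.$$

The asymptotic prediction risk given by CS is then $d/n$. For OLS, the covariance is $T_{\rm ols}=\Psi\otimes\Sigma_X^{-1}$ and the corresponding constant is $p\operatorname{tr}\Psi$.

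**Proposition 2.1** *Suppose that $G>0$, and let $x_1,\dots,x_{p-u}$ be the eigenvalues of $\Omega_0$. Then*

$$N(x)=(\Omega-xI)^2\Omega^{-1}+x^2\eta\Psi^{-1}\eta^T$$

*is positive definite for all $x\ge0$, and*

$$d_2=u\operatorname{tr}\Psi+\sum_{i=1}^{p-u}x_i^2\operatorname{tr}\{\eta^TN(x_i)^{-1}\eta\},\qquad 0\le d_1\le(q-1)\|\Psi\|. \tag{3}$$

The expression for $d_2$ is a trace form of the variance found by Cook et al. (2013). The next result determines when a gain survives the estimation of the scales.

**Proposition 2.2** *Fix $1\le u<p$, $r$, the grouping, $\Lambda$ and $\Psi$. For almost every $((\Gamma,\Gamma_0),\eta,\Omega,\Omega_0)$, with respect to Haar and Lebesgue measure,*

$$\operatorname{rank}(T_{\rm ols}-T)=\max\{r(p-u)-q+1,\,0\},\qquad d\ge q\,\lambda_{\min}(\Psi).$$

*At these parameter values, $T\ne T_{\rm ols}$ if and only if $u<p-(q-1)/r$.*

This supplies the converse of Proposition 2.3 of CS. An exceptional set is unavoidable. If the columns of $\Gamma$ are coordinate vectors, and $\Omega$ and $\Omega_0$ share no eigenvalue, the proof shows that the rank is $r(p-u)$ for every $q$.

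### 2.4. Finite-sample risk

Our main result is a version of the decomposition $d=d_2+d_1$ with no restriction on $p$.

**Theorem 2.3** *Let $\kappa\ge2$ and $\delta\in(0,1)$. There are $k$, $\alpha$ and $C$, depending only on $\kappa$ and $\delta$, such that the following hold for all $n$ and $p$, every grouping, and every normal SPE model.*

*(a) Under (C1), $\mathcal R(\hat\beta)\le C(\tau+q)/n$.*

*(b) Under (C1) and (C2), $C^{-1}\tau\le d_2\le C\tau$ and*

$$\mathcal R(\hat\beta)\le(1+\delta)\frac{d_2}{n}+C\Big\{\frac qn+\Big(\frac{d_2}{n}\Big)^2\Big\}. \tag{4}$$

Since $d_2\le d$, the theorem and Proposition 2.2 give a direct comparison with the fixed-$p$ formula.

**Corollary 2.4** *Assume (C1) and (C2). If $d\ge q/\kappa$, which holds at almost every parameter value, then $\mathcal R(\hat\beta)\le C'd/n$ with $C'=C'(\kappa,\delta)$. Along any sequence of such models with $\kappa$ fixed, $q=o(d)$ and $d=o(n)$,*

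$$\limsup\, n\mathcal R(\hat\beta)/d\le1+\delta,$$

*however fast $p$ grows.*

For example, take $r=u=1$, $\Omega=\eta=\Psi=1$, $p=n^2$ and $\Omega_0=n^{-3/4}I$. Then $d_2\sim n^{1/2}$. With any $q=o(n^{1/2})$ unknown scales, the risk is at most $\{1+\delta+o(1)\}n^{-1/2}$. In this example even $\operatorname{tr}\Sigma_o$ is of larger order than $n$.

No estimator can satisfy (4) uniformly with a leading constant below one; see Section D of the Supplement.

### 2.5. Consistency and the minimax rate

Bound (4) is uninformative when $q\ge n$. To cover this case, fix $p$, the grouping and $r\le\kappa$. Let $\mathcal P(\nu)$ consist of the normal SPE models that satisfy (C1) and have effective rank $\operatorname{tr}\Sigma_o\le\nu$. Put

$$\ell=\log\Big(e+\frac q{\sqrt{\nu n}}\Big),\qquad \psi=\min\Big\{\frac{\nu+q}{n},\ \sqrt{\frac{\nu\ell}{n}},\ 1\Big\}.$$

**Theorem 2.5** *There are $c,C>0$, depending only on $\kappa$, such that for all $n$, all $2\le\nu\le p$ and every grouping,*

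$$c\psi\le\inf_{\hat b}\sup_{\mathcal P(\nu)}\mathcal R(\hat b)\le C\psi .$$

*The upper bound is attained by a scale-equivariant estimator that uses $\kappa$ and $\nu$. The lower bound holds already over the models with $u=1$ that satisfy (C2).*

When $\nu\le n$ and $q\le\sqrt{\nu n}$, the rate is $(\nu+q)/n$. Taking $\nu=2$ keeps $d_2$ bounded, so the order $q/n$ in (4) cannot be reduced uniformly.

For larger $q$ the rate has the form known from convex aggregation (Tsybakov, 2003), and it is attained by a constrained group lasso (Yuan and Lin, 2006). Uniformly consistent prediction over $\mathcal P(\nu)$ is possible if and only if $\nu\ell=o(n)$. With bounded $\nu$ and all $p$ scales unknown, this condition is $\log p=o(n)$.

For $r=1$ and $q=p$, Corollary 2.5 of CS finds no asymptotic gain over OLS. That conclusion is specific to fixed $p$: the minimax rate is of smaller order than $p/n$ as soon as $p/\sqrt{\nu n}\to\infty$.

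## 3. Discussion

Under (C1) and (C2), the number of predictors enters (4) only through the classical envelope variance, and each unknown scale costs a bounded number of degrees of freedom.

The results have limits. They concern truncated prediction risk and do not give a normal limit for growing $p$. We have not found the best constant in front of $q$, so (4) matches the formula of CS only up to a constant factor when $q$ is comparable with $d$. The estimator $\hat\beta$ is not the maximum likelihood estimator, and we give no running-time guarantee for the nonconvex problem that defines it.

## Supplement

### A. Proofs of Propositions 2.1 and 2.2

The statements are unaffected by a change of units, so take $\Lambda=I$ and write $\Sigma=\Sigma_o$. Differentiate (2) with $\dot\Lambda=\Delta$, a groupwise constant diagonal matrix, and put $A=\Gamma_0^T(\dot\Gamma-\Delta\Gamma)$. The column space $\mathcal T$ of $H$ consists of the pairs $(\dot\beta,\dot\Sigma)$ such that

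$$\Gamma_0^T\dot\beta=A\eta,\qquad \Gamma_0^T\dot\Sigma\Gamma=A\Omega-\Omega_0A+2\Gamma_0^T\Delta\Gamma\Omega \tag{5}$$

for some $A$ and $\Delta$. The blocks $\Gamma^T\dot\beta$, $\Gamma^T\dot\Sigma\Gamma$ and $\Gamma_0^T\dot\Sigma\Gamma_0$ are free. All five blocks are mutually orthogonal for the squared Fisher norm

$$\operatorname{tr}(\Psi^{-1}\dot\beta^T\Sigma\dot\beta)+\tfrac12\operatorname{tr}\{(\Sigma^{-1}\dot\Sigma)^2\}.$$

The matrix $J^{1/2}VJ^{1/2}$ is the orthogonal projection onto $J^{1/2}\mathcal T$. Let $J_\beta=\Psi^{-1}\otimes\Sigma$ be the block of $J$ for $\beta$.

**Proof of Proposition 2.1.** Suppose $a^TN(x)a=0$ with $a\ne0$. Then $\Omega a=xa$, so $x>0$ and $\eta^Ta=0$. This gives $a^TGa=0$, a contradiction.

Choose $\Gamma_0$ so that $\Omega_0$ is diagonal, and set $\Delta=0$. The $i$th row $a_i^T$ of $A$ contributes $a_i^TN(x_i)a_i/x_i$ to the squared Fisher norm and $x_i\|\eta^Ta_i\|^2$ to the loss. Its contribution to $d_2$ is therefore $x_i^2\operatorname{tr}\{\eta^TN(x_i)^{-1}\eta\}$. The free block $\Gamma^T\dot\beta$ contributes $u\operatorname{tr}\Psi$.

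Allowing $\Delta\neq0$ adds at most $q-1$ dimensions, because $\Gamma_0^T\Gamma=0$. Hence $J^{1/2}V_1J^{1/2}$ is a projection of rank at most $q-1$. Thus $\operatorname{tr}(J_\beta T_1)\le q-1$, which gives the bound on $d_1$. ∎

**Proof of Proposition 2.2.** Let $\mathcal T_0=\{\dot\beta:(\dot\beta,0)\in\mathcal T\}$. The matrix $J_\beta^{1/2}TJ_\beta^{1/2}$ is a diagonal block of the projection above, so its eigenvalue one has multiplicity $\dim\mathcal T_0$. Therefore

$$\operatorname{rank}(T_{\rm ols}-T)=pr-\dim\mathcal T_0,\qquad d\ge\lambda_{\min}(\Psi)\dim\mathcal T_0 .$$

Put $m=p-u$. When $\Omega$ and $\Omega_0$ share no eigenvalue, setting $\dot\Sigma=0$ in (5) determines $A=A(\Delta)$. Then $\dim\mathcal T_0$ is $ur$ plus the rank of the linear map $\Delta\mapsto A(\Delta)\eta$. This rank is at most $\min(q-1,rm)$. It suffices to prove equality almost everywhere, since then $\dim\mathcal T_0=\min(ur+q-1,pr)\ge q$.

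We first find one point of equality. Take $\Omega=I$ and $\Omega_0=3I$, so that the map is $\Delta\mapsto\Gamma_0^T\Delta\Gamma\eta$. We construct vectors $a_1,\dots,a_p$ spanning $\mathbb R^m$ and $b_1,\dots,b_p\in\mathbb R^r$ such that $\sum_ia_ib_i^T=0$ and the $q$ group sums of the $a_ib_i^T$ span $\min(q-1,rm)$ dimensions.

For some $b\ne0$, start with the $m+1\le p$ terms

$$e_1b^T,\ \dots,\ e_mb^T,\ -(e_1+\dots+e_m)b^T .$$

Their only linear relation is that they sum to zero. If $q\le m+1$, assign them to distinct predictors so that every group is met.

If $q>m+1$, we enlarge the list. While its span is a proper subspace of $\mathbb R^{m\times r}$, there are a term $ab^T$ and a vector $c$ with $ac^T$ outside the span, because the left factors span $\mathbb R^m$. Replace that term by $ac^T$ and $a(b-c)^T$. The sum is unchanged, and both the number of terms and the dimension of their span increase by one. Stop at $\min(q,rm+1)$ terms and assign them to different groups.

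In both cases give zero vectors to the remaining predictors. Let $\Gamma_0$ be an orthonormal basis for the column space of the matrix with rows $a_i^T$. The matrix with rows $b_i^T$ is orthogonal to $\Gamma_0$, so it equals $\Gamma\eta$ for some $\eta$. The map has the required rank at this point.

A minor that is nonzero here becomes a polynomial in the parameters after multiplication by a power of the determinant of $A\mapsto A\Omega-\Omega_0A$. Changing the sign of a column of $\Gamma_0$ gives such a point on the other component of the orthogonal group. A nonzero analytic function on a connected manifold vanishes only on a null set, and the result follows. ∎

### B. Selecting the scales

For a bounded set $S$, let $w(S)=E\sup_{v\in S}\langle\xi,v\rangle$, where $\xi$ is standard normal. We use Gaussian concentration for Lipschitz functions and the inequality of Gordon (1988): if $S$ consists of unit vectors and $\mathbb Z$ is a standard normal matrix with $m$ rows, then

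$$P\Big\{\inf_{v\in S}\|\mathbb Zv\|<\sqrt{m-1}-w(S)-s\Big\}\le e^{-s^2/2},\qquad s>0. \tag{6}$$

The next lemma combines standard tools, and we claim no novelty for it. Related covering bounds are given by Zhang and Kileel (2023).

**Lemma B.1** *Let $P$ be a polynomial map of degree at most $l$, $l\ge1$, from $\mathbb R^m$ to a Euclidean space. Let $S$ be the set of its nonzero values, normalized to length one. Then $E\sup_{v\in S}\langle\xi,v\rangle^2\le C_0m\log(2l)$, where $C_0$ is absolute.*

*Proof.* The sets $\{\xi:\langle\xi,P(\theta)\rangle\ge0\}$ are defined by one polynomial inequality of degree at most $l$ in $\theta$. Their VC dimension is at most $h=2m\log_2(12l)$ (Anthony and Bartlett, 1999, Theorem 8.3). For $s<1$, their indicators therefore have $L^2$ covering number at most $(2/s)^{Ch}$ at radius $s$, under any probability measure (Vershynin, 2018, Theorem 8.3.18).

Under the normal law, the squared $L^2$ distance between the half-spaces of unit vectors $v,v'$ is their angle divided by $\pi$. This is at least $\|v-v'\|/\pi$. So $S$ is covered by $(2/s)^{Ch}$ balls of radius $\pi s^2$, and Dudley's entropy integral gives $w(S)\le C\sqrt h$. The supremum has variance at most one. By symmetry of $\xi$, the required expectation is at most $2\{w(S)^2+1\}$. ∎

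**Lemma B.2** *Suppose $\Psi\le I$. Let $b_*\in\mathcal M$ correspond to nonrandom $(t,B_1,\dots,B_k)$, and let $\gamma\in(0,1)$. Then*

$$\mathcal R(\hat\beta)\le(1+\gamma)^2EL(b_*)+Cq/n,\qquad C=C(\gamma,\alpha,k,r).$$

*Proof.* Since $\mathcal R\le1$, we may assume that $n/q$ exceeds a large constant. Condition on the first part of the sample. Let $\mathbb X$ be the design matrix of the second part, and put $|b|=\|\mathbb Xb\|_F/\sqrt{n_2}$.

Each column of $\Sigma_X^{1/2}(b-\beta)$, $b\in\mathcal M$, is a polynomial of degree at most $k+1$ in $q+kr^2$ variables. By Lemma B.1, its normalized values have width at most $C\sqrt q$. By (6), outside an event of probability $re^{-cn}$,

$$L(b)\le(1+\gamma)|b-\beta|^2\quad\text{for all }b\in\mathcal M. \tag{7}$$

Write the error matrix as $\Xi\Psi^{1/2}$, with $\Xi$ standard normal. Put $U_b=\mathbb X(b-b_*)\Psi^{1/2}$ and

$$z=n_2^{-1/2}\sup_{b\in\mathcal M:\,U_b\ne0}|\langle\Xi,U_b\rangle|/\|U_b\|_F.$$

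Lemma B.1, applied conditionally on $\mathbb X$, gives $Ez^2\le Cq/n$.

Let $x=|\hat\beta-\beta|$ and $y=|b_*-\beta|$. Comparing the residual sums of squares of $\hat\beta$ and $b_*$ gives

$$x^2\le y^2+2z(x+y)+1/n.$$

Hence $x\le y+2z+n^{-1/2}$, and

$$x^2\le(1+\gamma)y^2+(1+\gamma^{-1})(2z+n^{-1/2})^2 .$$

The two parts are independent, so $Ey^2=EL(b_*)$. Take expectations, use (7), and bound the truncated loss by one on the exceptional event. ∎

### C. Polynomial filters in the correct units

Take $D_t=\Lambda^{-2}$. Then $\Lambda\hat K_j(t)$ is the same statistic computed from $\Lambda^{-1}X$ with unit weights. In evaluating $L(b_*)$ we may therefore take $\Lambda=D_t=I$ and $\Sigma_X=\Sigma_o=\Sigma$.

Given matrices $B_j$ with $r$ rows, define

$$\Pi(x)=\sum_{j=1}^kx^{j-1}B_j,\qquad R_\Pi(x)=\sum_{j=1}^k\sum_{l=0}^{j-1}x^l\Omega^{j-1-l}\eta B_j .$$

Telescoping gives

$$(\Omega-xI)R_\Pi(x)+x\eta\Pi(x)=\sum_j\Omega^j\eta B_j. \tag{8}$$

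**Lemma C.1** *Assume (C1) and $n_1\ge\max(k,\tau)$. Suppose that $B_j\in\mathbb R^{r\times r}$ and that a matrix polynomial $R$ satisfies*

$$(\Omega-xI)R(x)+x\eta\Pi(x)=\eta. \tag{9}$$

*Put $F(x)=\operatorname{tr}\{R(x)^T\Omega R(x)+\Pi(x)^T\Psi\Pi(x)\}$. Then $b_*=\sum_j\hat K_jB_j$ satisfies*

$$EL(b_*)\le\frac1{n_1}\sum_{i=1}^{p-u}x_i^2F(x_i)+C\Big\{\frac1{n_1}+\Big(\frac\tau{n_1}\Big)^2\Big\},$$

*where $C$ depends only on $\kappa$, $k$ and a bound on $\max_j\|B_j\|$.*

*Proof.* By (8) and (9), $(\Omega-xI)(R-R_\Pi)$ is constant in $x$. Its leading coefficient forces $R=R_\Pi$. Thus $\sum_j\Omega^j\eta B_j=\eta$, and $Eb_*=\sum_j\Sigma^j\beta B_j=\beta$.

Write each factor of $\hat K_j$ as its mean plus a centered matrix, and expand. Each choice of $s$ centered positions gives an average over $s$-tuples of distinct indices. Summands with different index sets are orthogonal, as is seen by integrating an index that occurs in only one of them.

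If a centered scalar $U$ is jointly normal with $X$, then

$$\operatorname{var}(XU)=\operatorname{var}(U)\Sigma+E(XU)E(XU)^T\le2\operatorname{var}(U)\Sigma .$$

Apply this to each column, taking the independent factors from right to left. A centered factor $XX^T-\Sigma$ multiplies the expectation of $\|\Sigma^{1/2}\cdot\|_F^2$ by at most $2\tau$, and a factor $\Sigma$ does not increase it. The last factor contributes at most $2\tau\operatorname{tr}\operatorname{var}(Y)$ if centered, and at most $\operatorname{tr}\operatorname{var}(Y)\le2\kappa$ otherwise.

Each index set occurs in $s!$ tuples. An average with $s$ centered positions therefore has second moment at most

$$2\kappa(2\tau)^s\binom{n_1}{s}^{-1}\le2\kappa(2s\tau/n_1)^s .$$

The terms with $s\ge2$ contribute at most $C(\tau/n_1)^2$ in total, and they are orthogonal to those with $s=1$.

The terms with $s=1$ form the average of $n_1$ independent copies of

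$$\phi=\sum_j\Big\{\sum_{l=0}^{j-1}\Sigma^l(XX^T-\Sigma)\Sigma^{j-1-l}\beta+\Sigma^{j-1}X\varepsilon^T\Big\}B_j .$$

The block $\Gamma^T\phi$ involves only $\Gamma^TX$, $\varepsilon$, $\Omega$, $\eta$ and the $B_j$, so its second moment is at most $C$. For a unit eigenvector $v_i\in\operatorname{span}(\Gamma_0)$ with eigenvalue $x_i$,

$$v_i^T\phi=(v_i^TX)\{X^T\Gamma R(x_i)+\varepsilon^T\Pi(x_i)\}.$$

The variables $v_i^TX$, $\Gamma^TX$ and $\varepsilon$ are independent, so $E\|v_i^T\phi\|^2=x_iF(x_i)$. The loss gives this row the weight $x_i$, which completes the proof. ∎

### D. Proof of Theorem 2.3

Take $\gamma=\delta/8$ and $\alpha=\gamma/4$, so that $(1+\gamma)^4\le1+\delta$. The degree $k\ge\kappa$ is chosen in part (b). Since $\mathcal R\le1$, we may assume that $n$ is large enough for $n_1\ge k$ and $n/n_1\le1+\gamma$. Note that $\tau\ge1$, and that (C1) gives $\|\eta\|_F\le\kappa$.

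**Part (a).** The bound is trivial if $\tau>n_1$. Otherwise let $\omega_1,\dots,\omega_u$ be the eigenvalues of $\Omega$, and take

$$\Pi(x)=x^{-1}\Big\{1-\prod_{i=1}^u(1-x/\omega_i)\Big\}I_r,\qquad R=R_\Pi .$$

By (8), these satisfy (9). Their coefficients are bounded in terms of $\kappa$, so $F\le C$ on $[0,1]$. Lemma C.1 gives $EL(b_*)\le C\tau/n$, and Lemma B.2 gives the claim.

**Part (b).** Put

$$M(x)=(\Omega-xI,\ x\eta),\qquad Q=\operatorname{bdiag}(\Omega,\Psi),\qquad Z^*(x)=Q^{-1}M(x)^TN(x)^{-1}\eta .$$

Since $N=MQ^{-1}M^T$,

$$MZ^*=\eta,\qquad \operatorname{tr}(Z^{*T}QZ^*)=\operatorname{tr}(\eta^TN^{-1}\eta)=:F^*.$$

There are finitely many pairs $(u,r)$. For each, (C1), (C2) and $\Omega\le I$ confine $(\Omega,\eta,\Psi)$ to a compact set on which $G>0$. By Proposition 2.1, $Z^*$ and $F^*$ are jointly continuous in these parameters and $x\in[0,1]$, and $F^*>0$. Hence $c\le F^*\le C$, and (3) gives $C^{-1}\tau\le d_2\le C\tau$. In particular, (4) is trivial if $\tau>n_1$.

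The function $Z^*$ solves (9) with the efficient variance, but it need not be a polynomial. We approximate it while keeping (9) exact. By uniform continuity, its Bernstein polynomials $Z_m$ converge to it uniformly in $x\in[0,1]$ and in the parameters.

Apply (8) with the $r\times u$ matrices $\eta^T\Omega^jG^{-1}$, $j\le u$, in place of $B_j$. This gives a polynomial $W(x)$ of degree below $u$, with bounded coefficients, such that $M(x)W(x)=I_u$. Define

$$Z=Z_m+W(\eta-MZ_m).$$

Then $Z$ has degree at most $m+u$, and

$$MZ=\eta,\qquad Z-Z^*=(I-WM)(Z_m-Z^*).$$

Choose $m=m(\kappa,\delta)$ so that $\operatorname{tr}(Z^TQZ)\le(1+\gamma)F^*$ on $[0,1]$, and take $k=m+\lceil\kappa\rceil+1$.

Let $R$ be the first $u$ rows of $Z$ and $\Pi$ the last $r$ rows. They satisfy (9), and their coefficients are bounded in terms of $\kappa$ and $\delta$. Lemma C.1 and (3) give

$$EL(b_*)\le(1+\gamma)^2d_2/n+C\{1/n+(d_2/n)^2\}.$$

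Lemma B.2 now yields (4). ∎

**Optimality of the leading constant.** Take $r=u=q=1$, $\Omega=\eta=\Psi=1$ and $\Omega_0=I/2$, so that $d_2=(p+1)/2$. The eigenvalue one is simple, so the model is a regular parametric family near this point. With $\Psi=1$ fixed, nearby models satisfy (C1) and (C2) after normalization, and $d_2$ is continuous.

By the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), every estimator has $\liminf_n\sup n\mathcal R\ge d_2$, where the supremum is over any neighborhood of this point. If (4) held with a leading constant $a<1$, shrinking the neighborhood would give $(1-a)(p+1)/2\le C$ for every $p$. This is impossible.

### E. Proof of Theorem 2.5

**Upper bound.** Since $\tau\le\nu$, Theorem 2.3(a) gives the bound $C(\nu+q)/n$. It remains to obtain $C\sqrt{\nu\ell/n}$, and we may assume that $\nu\ell/n$ is below a small constant.

*The estimator.* Split the sample in halves. Let $\sigma_g^2=E\|X_g\|^2$, where $X_g$ is the subvector for group $g$, and let $\hat\sigma_g^2$ be its estimate from the first half. The ratio $\hat\sigma_g^2/\sigma_g^2$ is a convex combination of $\chi^2_{n_1}/n_1$ variables. By Jensen's inequality and the Chernoff bound, all these ratios lie in $[1/2,2]$ except with probability $2qe^{-cn}$. As $q\le ne^\ell$ and $\ell/n$ is small, this probability is at most $C/n$. We condition on the good event.

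Treat each response separately, and let $\beta$ now denote its coefficient vector. Let $\hat b$ be a least squares fit on the second half subject to

$$\sum_g\hat\sigma_g\|b_g\|\le2\kappa\sqrt\nu .$$

Ties are broken after standardizing by the $\hat\sigma_g$, which makes $\hat b$ equivariant. The Cauchy–Schwarz inequality gives

$$\sum_g\sigma_g\|\beta_g\|\le(\operatorname{tr}\Sigma_o)^{1/2}\|\eta\|_F\le\kappa\sqrt\nu.$$

Thus $\beta$ is feasible, and every feasible $b$ satisfies $\sum_g\sigma_g\|b_g-\beta_g\|\le\rho:=4\kappa\sqrt\nu$.

*A local width bound.* For $0<z\le1$, let $\mathcal H_z$ be the set of vectors $\Sigma_X^{1/2}(b-\beta)$ of length $z$ with $b$ feasible. We claim that

$$w(\mathcal H_z)\le C\rho\sqrt{\log(e+qz^2/\rho^2)}. \tag{10}$$

The argument adapts to groups the refinement of Maurey's method in Bellec (2017). The ellipsoid

$$\mathcal E_g=\{\Sigma_X^{1/2}v:\ v\text{ supported on group }g,\ \sigma_g\|v\|\le\rho\}$$

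has radius and width at most $\rho$. The set $\mathcal H_z$ lies in the convex hull of these ellipsoids.

Put $m=\lceil\rho^2/z^2\rceil$. For a multiset $I$ of $m$ groups, the set $\mathcal E_I=m^{-1}\sum_{g\in I}\mathcal E_g$ is convex, contains zero and has width at most $\rho$. There are at most $\{e(1+q/m)\}^m$ such multisets. Let $U$ be the supremum of $\langle\xi,v\rangle$ over $v\in\bigcup_I\mathcal E_I$ with $\|v\|\le z$. Gaussian concentration gives

$$EU\le\rho+z\sqrt{2m\log\{e(1+q/m)\}}.$$

Given $h\in\mathcal H_z$, average $m$ independent random points of $\bigcup_g\mathcal E_g$ that have mean $h$. The average $\bar h$ lies in some $\mathcal E_I$, and $E\|\bar h\|^2\le z^2+\rho^2/m\le2z^2$. For fixed $\xi$ we have $\langle\xi,\bar h\rangle\le U(1+\|\bar h\|/z)$. Averaging over $\bar h$ gives $\langle\xi,h\rangle\le(1+\sqrt2)U$, which proves (10).

*The risk.* Take $z^2=a\sqrt{\nu\ell/n}$ with $a\ge1$. Then

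$$\log(e+qz^2/\rho^2)\le(2+\log a)\ell.$$

For a large enough $a=a(\kappa)$, (10) gives $w(\mathcal H_z)\le\sqrt{n_2}z^2/40$. Also $z\le1$, because $\nu\ell/n$ is small.

Let $\mathbb Z=\mathbb X\Sigma_X^{-1/2}$, and let $\mathbf e$ be the error vector of the second half. If $\|\Sigma_X^{1/2}(\hat b-\beta)\|>z$, convexity gives $h\in\mathcal H_z$ with

$$\|\mathbb Zh\|^2\le2\mathbf e^T\mathbb Zh. \tag{11}$$

The vector $\xi=\mathbb Z^T\mathbf e/\|\mathbf e\|$ is standard normal. By (6) and Gaussian concentration, the following hold outside an event of probability $Ce^{-cnz^2}$:

$$\inf_{\mathcal H_z}\|\mathbb Zh\|^2\ge n_2z^2/4,\qquad \|\mathbf e\|\le2\sqrt{n_2},\qquad \sup_{\mathcal H_z}\langle\xi,h\rangle\le\sqrt{n_2}z^2/20 .$$

The right side of (11) is then at most $n_2z^2/5$, a contradiction. Since $nz^2\ge\sqrt n$, summing over the responses gives $\mathcal R\le rz^2+C/n\le C\sqrt{\nu\ell/n}$.

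**Lower bound.** Take $\Psi=I_r$, and let only the first column of $\beta$ be nonzero. For two models with the same $\Sigma_X$, the Kullback–Leibler divergence of the samples is $n\|\Sigma_X^{1/2}(\beta-\beta')\|^2/2$.

*Case $q<16\nu$.* Let $m=\lfloor\nu/2\rfloor$, $\Lambda=I$ and $\Sigma_X=\operatorname{bdiag}\{I_m,(2p)^{-1}I\}$. For $\theta\in\{0,1\}^m$, give the first $m$ predictors the coefficients $m^{-1/2}(1+\gamma\theta_i)$, where $\gamma^2=\min(m/n,1/9)$. Give the others coefficient zero. These models have $u=1$, $\Omega=1$ and $1\le\eta^2\le16/9$, so they belong to $\mathcal P(\nu)$ and satisfy (C2).

Neighboring vertices have divergence at most $1/2$, and hence total variation distance at most $1/2$. By Assouad's lemma, any estimator of $\theta$ has worst-case expected Hamming error at least $m/4$. For the vertex nearest to $\hat b$, the truncated loss is at least $\gamma^2/(4m)$ times the Hamming error. The worst-case risk is therefore at least $\gamma^2/16\ge c\psi$.

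*Case $q\ge16\nu$.* Choose one predictor from each group. Give these predictors the covariance $\Sigma_1=\mathbf 1\mathbf 1^T+\sigma^2I_q$, where $\sigma^2=\nu/4$. Let the others be independent of everything else, with variance $1/(2p)$ and coefficient zero.

Every positive coefficient vector $\theta$ with $\sum_g\theta_g=1$ then gives an SPE model. Indeed, set

$$\lambda_g^{-2}=t_g=\frac{\theta_g}{1+\sigma^2\theta_g}.$$

Then $\operatorname{diag}(t)\Sigma_1\theta=\theta$. By the Perron–Frobenius theorem, one is the largest eigenvalue of this positive matrix. Hence $\|\Sigma_o\|=1$, and $\Lambda\beta$ is a leading eigenvector of $\Sigma_o$. The model has

$$u=1,\qquad\Omega=1,\qquad \eta^2=1+\sigma^2\|\theta\|^2,\qquad\operatorname{tr}\Sigma_o\le1+\sigma^2+\tfrac12\le\nu .$$

Let $s=\min\{\lceil\nu/\psi\rceil,\lfloor q/8\rfloor\}$, so that $\nu\le s\le2\nu/\psi$. We claim that

$$n\psi\le17s\log(eq/s). \tag{12}$$

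If $s=\lfloor q/8\rfloor$, then $n\psi\le\nu+q\le17s$. Otherwise $s\ge\nu/\psi\ge s_0:=\sqrt{\nu n/\ell}$. In that case $q/s_0\ge\max(8,q/\sqrt{\nu n})$, so $\log(eq/s_0)\ge\ell$. Since $x\log(eq/x)$ increases on $(0,q]$, we get $s\log(eq/s)\ge s_0\ell\ge n\psi$. This proves (12).

By the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10), there are $K$ subsets of $\{1,\dots,q\}$ of size $s$, with pairwise symmetric differences at least $s/2$ and $\log K\ge cs\log(eq/s)$. We may assume $K\ge8$, since eight disjoint subsets are available. For each such subset $S$, put

$$\theta_S=(1-\gamma)q^{-1}\mathbf 1+\gamma s^{-1}\mathbf 1_S,\qquad \gamma^2=a\psi s/\sigma^2,$$

where $a>0$ is a small absolute constant. Then $\gamma^2\le8a<1$ and $\|\theta_S\|^2\le1/s$. Thus $1\le\eta^2\le5/4$, and all these models belong to $\mathcal P(\nu)$ and satisfy (C2).

Their pairwise squared prediction distances lie in $[a\psi/2,\,2a\psi]$, and their divergences are at most $na\psi$. By Fano's inequality and (12), for small $a$ every test among them has worst-case error probability at least

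$$1-\frac{na\psi+\log2}{\log K}\ge\frac13 .$$

When the model nearest to $\hat b$ is the wrong one, $L(\hat b)\ge a\psi/8$. The worst-case risk is therefore at least $a\psi/24$. ∎
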